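# When Is the Policy Gradient a Gradient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practical policy gradient methods combine discounted action values with undiscounted state weights. Nota and Thomas exhibited an MDP in which the resulting update is not the gradient of any function. In which MDPs does an objective exist, and what is it? We answer both questions for every finite MDP, every reward function, and every discount factor below one. A polynomial-time test at a single policy separates two cases. If the test passes, the update is a gradient under every policy parameterization, and we give its objective in closed form. If it fails, the update is not a gradient on any open set, for tabular policies and for almost every log-linear policy class with at least two parameters. For almost every transition function on two or more nonterminal states, the only rewards that pass make the update identically zero. The classification also covers per-step averages, continuing tasks, and fixed replay distributions.

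## 1 Introduction

A *policy gradient method* improves a stochastic policy by moving its parameters toward actions of high value. When values are discounted, the policy gradient theorem [12] requires state visits to be discounted too. Implementations usually skip this second step [14]. Nota and Thomas [9] proved that, for each discount factor $\gamma<1$, there is an MDP in which the expected update is then not a gradient, even locally.

Their theorem concerns one example with two nonterminal states. As they note, the update is a gradient in some other MDPs, and their conclusion does not extend to replay weighting or entropy terms. The theorem therefore does not tell us whether an objective exists in a given task.

We replace the counterexample with a necessary and sufficient condition (Theorem 4.4) and determine the objective whenever there is one (Theorem 5.1). The condition allows some unexpected cases, such as an objective that is the logarithm of a ratio of returns. It is nevertheless very restrictive, as Section 6 shows:

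- If the state determines the timestep, an objective exists exactly when the agent cannot change its probability of visiting any state where its choice matters.
- For almost every transition function on two or more nonterminal states, *every* reward function and discount factor give an update that is either zero or nowhere a gradient.
- In a continuing task where the choice matters in every state, an objective exists exactly when actions have no effect on transitions.

## 2 Notation

We consider a *Markov decision process* (MDP) with a finite set $\mathcal S$ of nonterminal states and a finite set $\mathcal A$ of at least two actions. It has transition probabilities $P(s,a,t)$, expected rewards $R(s,a)$, an initial distribution $d_0$ on $\mathcal S$, and a discount factor $\gamma\in[0,1)$. Let $\Pi$ be the set of policies that give every action positive probability, and let $P_\pi$ be the transition matrix of $\pi$ on $\mathcal S$.

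In an *episodic* MDP, policies in $\Pi$ terminate almost surely from every state. We delete unreachable states and write $N=(I-P_\pi)^{-1}$. In a *continuing* MDP, $P_\pi$ is stochastic and irreducible for $\pi\in\Pi$. In both cases $G=(I-\gamma P_\pi)^{-1}$, and $V^\pi$ and $Q^\pi$ are the discounted value functions. Distributions are row vectors, $e_s$ is a unit column vector, and $\mathbf 1$ is a column of ones.

Fix an action $a_0$ and let $\mathcal I_s=\{(s,a):a\ne a_0\}$. The coordinates $x_i=\pi(s,a)$, for $i=(s,a)\in\mathcal I_s$, identify $\Pi$ with an open convex set. We write $\partial_i=\partial/\partial x_i$ and define

$$p_i=P(s,a,\cdot)-P(s,a_0,\cdot)\in\mathbb R^{\mathcal S},\qquad q_i=Q^\pi(s,a)-Q^\pi(s,a_0).$$

The letters $i,j,k$ denote coordinates and $s,t,u,v$ denote states. The symbol $\equiv$ means equality throughout $\Pi$.

A *parameterization* is a twice continuously differentiable map $\theta\mapsto\pi^\theta\in\Pi$ on an open subset of $\mathbb R^m$. It is *full* if its Jacobian $D=\partial x/\partial\theta$ has full row rank on a dense set. Tabular softmax and sigmoid policies are full. A parameterization is *log-linear* if $\pi^\theta(s,a)\propto\exp((\Psi\theta)_{s,a})$ for a feature matrix $\Psi$ with $m$ columns.

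## 3 Problem Statement

The update studied in [9] is

$$\mathbb E\left[\sum_{\ell\ge0}Q^{\pi^\theta}(S_\ell,A_\ell)\,\nabla_\theta\ln\pi^\theta(S_\ell,A_\ell)\right]. \tag{1}$$

Grouping its terms by state gives

$$F(\theta)=\sum_i f_i(\pi^\theta)\,\nabla_\theta x_i,\qquad f_i=w_sq_i\quad(i\in\mathcal I_s), \tag{2}$$

where $w_s$ is the expected number of visits to $s$. Other sampling schemes change only $w$. We treat four together:

- **(W1)** *Episode sums*, as in (1): $w=d_0N$.
- **(W2)** *Per-step averages* over episodes: $w=d_0N/(d_0N\mathbf 1)$.
- **(W3)** *Continuing tasks*: $w$ is the stationary distribution of $P_\pi$.
- **(W4)** *Replay or off-policy sampling*: $w$ is a fixed positive vector.

We say that $F$ is *nowhere a gradient* if no differentiable function on a nonempty open set has gradient $F$ there. We ask three questions:

- For which MDPs is $F$ a gradient?
- When it is, what is the objective?
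- How common are such MDPs?

## 4 $F$ Is a Gradient Exactly When the Forest Test Passes

This section answers the first question. We recall the symmetry criterion (Theorem 4.1) and compute the Jacobian of $f$ (Lemma 4.2). We then state the test, show that the zeros it detects persist across policies (Lemma 4.3), and prove the classification (Theorem 4.4).

**Theorem 4.1 (Clairaut–Schwarz and Poincaré).** *A continuously differentiable vector field on an open convex set is a gradient if and only if its Jacobian is symmetric everywhere.*

*Proof.* See [10, Chapters 9 and 10]. ∎

For $i\in\mathcal I_s$, define the row vectors

$$M_i=\frac{\partial_i w}{w_s},\qquad B_i=\gamma p_iG,\qquad E_i=M_i-B_i .$$

Thus $M_i$ measures how an action changes the state weights, and $B_i$ measures how it changes discounted future visits. We write $q_s$, $M_{st}$, $B_{st}$, $E_{st}$ for the columns with entries $q_i$, $M_{it}$, $B_{it}$, $E_{it}$, for $i\in\mathcal I_s$. All entries are smooth rational functions on $\Pi$. In particular, a product of them vanishes identically only if a factor does.

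**Lemma 4.2.** *Under each of (W1)–(W4), for $i\in\mathcal I_s$ and $k\in\mathcal I_u$,*

$$\partial_kw_t=w_uM_{kt},\quad \partial_kM_{it}=M_{iu}M_{kt},\quad \partial_kq_i=B_{iu}q_k,\quad \partial_kB_{it}=B_{iu}B_{kt}. \tag{3}$$

*Consequently, for $j\in\mathcal I_t$,*

$$\partial_if_j=w_sM_{it}q_j+w_tB_{js}q_i, \tag{4}$$

$$\Omega_{ij}:=\partial_if_j-\partial_jf_i=w_sE_{it}q_j-w_tE_{js}q_i. \tag{5}$$

*Proof.* See the appendix, which also gives $M$ explicitly. ∎

Fix any $\pi_0\in\Pi$. Call a state $s$ *active* if there is a chain $s=s_0,\dots,s_r$, with $r\ge0$, such that each $B_{s_ls_{l+1}}(\pi_0)\ne0$ and $q_{s_r}(\pi_0)\neq0$. Lemma 4.3 shows that these are the states whose actions differ in value under some policy.

For active $s$ and $t$, write $s\preceq t$ if $t$ can be reached from $s$ in zero or more steps through active states, where a step from $u$ to $v$ requires $M_{uv}(\pi_0)\neq0$ or $B_{vu}(\pi_0)\ne0$. The classes of mutually reachable states are called *blocks*.

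**The forest test.** The MDP passes if the following three conditions hold at $\pi_0$.

- **(T1)** $M_{st}=0$ whenever $s$ is inactive and $t$ is active.
- **(T2)** If $s\preceq t$ and $u\preceq t$, then $s\preceq u$ or $u\preceq s$. That is, the blocks form a rooted forest.
- **(T3)** There are real *labels* $c_s$, constant on each block, such that $E_{st}=c_sq_sw_t$ and $E_{ts}=c_sq_tw_s$ whenever $s\preceq t$.

For rational input and uniform $\pi_0$, the test takes deterministic polynomial time. It requires only matrix inversion, graph reachability, and a linear system in one unknown for each block.

**Lemma 4.3.**

*(a) A state $s$ is active if and only if $q_s\not\equiv0$. If $s$ is inactive and $t$ is active, then $B_{st}\equiv0$.*

*(b) Suppose (T1) holds. Then $M_{st}\equiv0$ for $s$ inactive and $t$ active. For active $s$ and $t$, the functions $w_t,q_s,M_{st},B_{st}$ do not depend on the policy at inactive states, and $M_{st}\equiv0$ and $B_{ts}\equiv0$ unless $s\preceq t$.*

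*Proof.* See the appendix. ∎

That proof and the next use the following *vanishing principle*. Suppose finitely many smooth functions on an open convex set vanish at a common point. If each of their partial derivatives is a linear combination of the same functions, with continuous coefficients, then they vanish everywhere. This is uniqueness for linear differential equations, applied along line segments.

**Theorem 4.4.** *Fix any finite MDP as in Section 2, any $\gamma\in[0,1)$, one of the weightings (W1)–(W4), and any $\pi_0\in\Pi$. The forest test passes if and only if $\Omega\equiv0$. Moreover:*

1. *If the test passes, then under every parameterization $F$ is a gradient on its whole domain.*
2. *If the test fails, then $F$ is nowhere a gradient under every full parameterization. For each $m\ge2$, the same holds for log-linear policies with Lebesgue-almost every feature matrix.*

*Proof.* We begin with an identity used in both directions. Let $c_{st}$ be rational functions indexed by pairs of active states, and put

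$$H_{it}=E_{it}-c_{st}q_iw_t\qquad(i\in\mathcal I_s).$$

Let $u$ be active and $k\in\mathcal I_u$. By (3), $\partial_kE_{it}=E_{iu}M_{kt}+B_{iu}E_{kt}$. Therefore

$$\partial_kH_{it}=H_{iu}M_{kt}+B_{iu}H_{kt}+\rho-q_iw_t\,\partial_kc_{st}, \tag{6}$$

where

$$\rho=(c_{su}-c_{st})\,q_iw_uM_{kt}+(c_{ut}-c_{st})\,B_{iu}q_kw_t .$$

**Necessity.** Suppose $\Omega\equiv0$. Equalities in this part are between rational functions.

*Step 1: factoring $E$.* If $s$ is inactive and $t$ is active, then (5) and Lemma 4.3(a) give $E_{st}=0$, so $M_{st}=B_{st}=0$. Hence (T1) holds and Lemma 4.3(b) applies. All states in the rest of this part are active.

Given $s$ and $t$, possibly equal, choose $j\in\mathcal I_t$ with $q_j\ne0$ and set $c_{st}=E_{js}/(q_jw_s)$. By (5),

$$E_{st}=c_{st}q_sw_t. \tag{7}$$

Applying (7) to the pair $(t,s)$ shows that $c_{ts}=c_{st}$. Write $c_s=c_{ss}$. Since $H=0$, identity (6) becomes

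$$q_iw_t\,\partial_kc_{st}=\rho .$$

We refer to this equation as $[s,t;u]$.

For distinct states, write $s\to t$ if $M_{st}\neq0$ or $B_{ts}\ne0$. By Lemma 4.3(b), $\preceq$ is the reflexive transitive closure of $\to$. If neither $s\to t$ nor $t\to s$, then $E_{st}=0$, and so $c_{st}=0$.

*Step 2: the factors are constant.* Let $s\ne t$, $i\in\mathcal I_s$ and $j\in\mathcal I_t$. Equation $[s,s;s]$ gives $\partial_ic_s=0$. Equations $[s,t;s]$, $[t,s;s]$ and $[t,t;s]$ give, respectively,

$$w_t\,\partial_ic_{st}=(c_s-c_{st})\,w_sM_{it}, \tag{8}$$

$$q_j\,\partial_ic_{st}=(c_s-c_{st})\,B_{js}q_i, \tag{9}$$

$$f_j\,\partial_ic_t=(c_{st}-c_t)\,\partial_if_j. \tag{10}$$

We claim that $\partial_ic_{st}=0$. This is immediate if $c_{st}=c_s$, and follows from (10) if $c_{st}=c_t$. Otherwise, (8) and (9), together with their versions with $s$ and $t$ exchanged, give

$$w_sM_{it}q_j=w_tB_{js}q_i,\qquad w_tM_{js}q_i=w_sB_{it}q_j$$

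for all $i\in\mathcal I_s$ and $j\in\mathcal I_t$. Adding these yields $w_sE_{it}q_j+w_tE_{js}q_i=0$. By (7) this says $2c_{st}f_if_j=0$. Hence $c_{st}=0$, and the claim holds in this case too.

The left sides of (8) and (9) therefore vanish, so

$$s\to t\quad\Longrightarrow\quad c_{st}=c_s. \tag{11}$$

The right side of (10) also vanishes. If $t\to s$, this follows from (11). If $t\not\to s$, then $\partial_jf_i=0$ by (4), and so $\partial_if_j=0$ because $\Omega=0$.

Thus $c_t$ does not depend on the policy at any active state. By Lemma 4.3(b), it does not depend on the policy at inactive states either, so it is constant. Each $c_{st}$ equals $c_s$, $c_t$ or $0$, and is also constant.

*Step 3: two rules for arrows.*

**(A)** *If $s\to t$ and $t\not\to s$, then $c_s\neq0$, $M_{st}\ne0$ and $B_{ts}\ne0$.*

Here $M_{ts}=0$ and $B_{st}=0$. So (7) and (11) give $M_{st}=c_sq_sw_t$ and $B_{ts}=-c_sq_tw_s$. One of these is nonzero, hence $c_s\ne0$ and both are nonzero.

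**(B)** *If $s,t,u$ are distinct, $u\to t$ and $u\not\to s$, then $c_{su}=c_{st}$.*

Here $M_{us}=0$ and $B_{su}=0$. So $[s,t;u]$ and $[t,s;u]$ reduce to $(c_{su}-c_{st})M_{ut}=0$ and $(c_{su}-c_{st})B_{tu}=0$. One of $M_{ut}$ and $B_{tu}$ is nonzero.

*Step 4: condition (T3).* We show that $s\preceq t$ implies $c_{st}=c_s$, by induction on the length of a shortest path. Lengths zero and one are known. Let $s\to u\to v\to\dots\to t$ be a longer shortest path, where possibly $v=t$. Since $s\to u$ and $s\not\to t$, rule (B) and induction give $c_{st}=c_{ut}=c_u$.

Suppose $u\not\to s$. By (A), both $M_{su}$ and $B_{us}$ are nonzero. Since $u\to v$, one of $M_{uv}$ and $B_{vu}$ is nonzero. Then (3) shows that $M_{sv}$ or $B_{vs}$ has a nonzero derivative. Hence $s\to v$, which shortens the path, a contradiction.

So $u\to s$, and (11) gives $c_u=c_{su}=c_s$. This completes the induction. By symmetry of $c_{st}$, the labels are constant on blocks. Evaluating (7) at $\pi_0$ gives (T3).

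*Step 5: condition (T2).* Suppose that $s\preceq t$ and $u\preceq t$ with $s$ and $u$ incomparable, so that $c_{su}=0$. No state $v$ on a path from $u$ to $t$ satisfies $v\preceq s$. Applying (B) along this path gives $c_{st}=c_{su}=0$, and Step 4 gives $c_s=0$.

By (A) and (11), an arrow leaving a state with label zero is reversible and ends at a state with label zero. The path from $s$ to $t$ can therefore be reversed. Hence $u\preceq t\preceq s$, a contradiction.

**Sufficiency.** Suppose the test passes. For active states, put $c_{st}=c_{ts}=c_s$ if $s\preceq t$, and put $c_{st}=0$ if $s$ and $t$ are incomparable. By (T3) and Lemma 4.3(b), $H$ vanishes at $\pi_0$ and does not depend on the policy at inactive states.

We show that $\rho$ is a linear combination of entries of $H$. Recall that $M_{kt}\equiv0$ unless $u\preceq t$, and $B_{iu}\equiv0$ unless $u\preceq s$. There are four cases.

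- *Neither $u\preceq s$ nor $u\preceq t$.* Both terms of $\rho$ vanish.
- *Only $u\preceq t$.* The second term vanishes. If $s\preceq u$, then $c_{su}=c_s=c_{st}$. Otherwise $s$ and $u$ are incomparable. By transitivity and (T2), so are $s$ and $t$, and $c_{su}=0=c_{st}$. Either way $\rho=0$.
- *Only $u\preceq s$.* The first term vanishes, and the same argument gives $c_{ut}=c_{st}$. Again $\rho=0$.
- *Both $u\preceq s$ and $u\preceq t$.* Now $c_{su}=c_{ut}=c_u$. If $s\preceq u$ or $t\preceq u$, then $c_{st}=c_u$ and $\rho=0$. Otherwise $B_{ut}\equiv0$ and $M_{su}\equiv0$. Thus $M_{kt}=H_{kt}+c_uq_kw_t$ and $B_{iu}=-H_{iu}-c_uq_iw_u$, which gives
$$\rho=(c_u-c_{st})(q_iw_uH_{kt}-H_{iu}q_kw_t).$$

By (6) and the vanishing principle, $H\equiv0$. That is, (7) holds throughout $\Pi$. Since $c_{st}$ is symmetric, (5) vanishes when $s$ and $t$ are both active.

If $s$ is inactive, then $q_i\equiv0$, and Lemma 4.3 gives $E_{it}\equiv0$ for active $t$ and $q_j\equiv0$ for inactive $t$. So (5) vanishes in this case as well. As $\Omega$ is antisymmetric, $\Omega\equiv0$.

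**Parameterizations.** If $\Omega\equiv0$, Theorem 4.1 gives a function $J$ on $\Pi$ with $\nabla J=f$. The chain rule then gives $F=\nabla_\theta J(\pi^\theta)$, which proves statement 1.

For statement 2, differentiating (2) gives

$$\frac{\partial F_\beta}{\partial\theta_\alpha}-\frac{\partial F_\alpha}{\partial\theta_\beta}=(D^\top\Omega D)_{\alpha\beta}.$$

If $F$ is a gradient on a nonempty open set, then $D^\top\Omega D=0$ there. For a full parameterization, this set contains an open subset on which $D$ has full row rank. The image of that subset is open in $\Pi$, and $\Omega$ vanishes on it. Since $\Omega$ is rational, $\Omega\equiv0$ and the test passes. The appendix derives the log-linear case from the tabular one. ∎

Whether the test passes is therefore independent of $\pi_0$. The restriction $m\ge2$ is necessary, since every continuous field in one variable is a gradient.

## 5 Every Objective Is a Sum of Transformed Returns

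We now turn to the second question. Suppose the test passes, and set

$$\mu=w(\pi_0)(I-\gamma P_{\pi_0}).$$

Under (W1), $\mu$ is the weighted state distribution of Nota and Thomas [9], frozen at $\pi_0$. For a block $C$ with label $c_C$, let $\pi^C$ be the policy that agrees with $\pi$ on $C$ and with $\pi_0$ elsewhere. Define

$$L_C(\pi)=\mu\,\big(V^{\pi^C}-V^{\pi_0}\big),\qquad g_c(y)=\begin{cases}-\dfrac1c\ln(1-cy),&c\ne0,\\[4pt] y,&c=0.\end{cases}$$

**Theorem 5.1.** *If the forest test passes, then $c_CL_C<1$ throughout $\Pi$ for every block $C$. Under every parameterization, $F=\nabla_\theta J(\pi^\theta)$, where*

$$J(\pi)=\sum_C g_{c_C}\big(L_C(\pi)\big).$$

*Proof.* Let $J$ satisfy $\nabla J=f$ and $J(\pi_0)=0$. It does not depend on the policy at inactive states. If $s$ and $t$ lie in different blocks, we may assume $s\not\preceq t$. Then (4) and Lemma 4.3(b) give $\partial_i\partial_jJ\equiv0$ for $i\in\mathcal I_s$ and $j\in\mathcal I_t$. Hence $J(\pi)=\sum_CJ(\pi^C)$.

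Fix a block $C$, write $c=c_C$, and consider only policies that equal $\pi_0$ outside $C$. Put $\nu=\mu G$. For $u,t\in C$ and $k\in\mathcal I_u$, equations (3) and (7) give

$$\partial_k(e^{-cJ}w_t)=e^{-cJ}w_u(M_{kt}-cq_kw_t)=(e^{-cJ}w_u)B_{kt}.$$

Equation (12) in the appendix gives $\partial_k\nu_t=\nu_uB_{kt}$. Since $\nu=w$ at $\pi_0$, the vanishing principle yields $\nu_t=e^{-cJ}w_t$ for all $t\in C$. Using (12) again,

$$\partial_kL_C=\nu_uq_k=e^{-cJ}\,\partial_kJ .$$

Integrating from $\pi_0$ gives $L_C=J$ if $c=0$, and $1-cL_C=e^{-cJ}>0$ otherwise. ∎

The logarithm appears in a simple survival task. Each step earns reward one. After action $a$ in state $s$, the episode continues with probability $\kappa(s,a)<1$, from a new state drawn from $d_0$. Let $y=\sum_{s,a}d_0(s)\pi(s,a)\kappa(s,a)$. The undiscounted and discounted returns are $J_1=1/(1-y)$ and $J_\gamma=1/(1-\gamma y)$. Under (W1) we have $w=J_1d_0$ and $Q(s,a)=1+\gamma\kappa(s,a)J_\gamma$, so

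$$F=\frac{\gamma\,\nabla_\theta y}{(1-y)(1-\gamma y)}=\frac{\gamma}{1-\gamma}\,\nabla_\theta\ln\frac{J_1}{J_\gamma}.$$

The forest is also needed in full generality.

**Proposition 5.2.** *Fix $\gamma\in(0,1)$. Every finite rooted forest with nonzero labels is the labeled forest of blocks of a two-action episodic MDP that passes the test under (W1).*

*Proof.* See the appendix. ∎

## 6 $F$ Is Almost Never a Gradient

We now answer the third question. Recall that a failed test has the consequences stated in part 2 of Theorem 4.4.

**Corollary 6.1 (finite horizon).** *Under (W1), suppose each state $s$ can be occupied at only one timestep $h(s)$. The test passes if and only if the probability of visiting each active state is independent of the policy.*

*Proof.* Here $w_t$ is the probability of visiting $t$, and $M_i=p_iN$. If $h(t)>h(s)$, then $B_{st}=\gamma^{h(t)-h(s)}M_{st}$. Otherwise both vanish. In particular, $E_{st}\equiv0$ if and only if $M_{st}\equiv0$.

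Suppose the test passes. Since $E_{ss}\equiv0$, equation (7) forces every label to be zero. Together with Lemma 4.3(b), this gives $M_{st}\equiv0$ for all $s$ and all active $t$. Hence $w_t$ is constant.

Conversely, if $w_t$ is constant for every active $t$, then $E_{st}\equiv0$ for those $t$. Both terms of (5) then vanish. ∎

In the example of [9], the second state is active and the first action decides whether it is visited. Their theorem is thus an instance of Corollary 6.1.

**Corollary 6.2 (generic transitions, arbitrary rewards).** *Under (W1), let $|\mathcal S|\ge2$. For Lebesgue-almost every transition function, the following holds simultaneously for all $d_0$, $R$ and $\gamma\in[0,1)$. The test passes if and only if*

$$R(s,a)=\Phi(s)-\gamma\sum_{t\in\mathcal S}P(s,a,t)\Phi(t)$$

*for some $\Phi:\mathcal S\to\mathbb R$, and in that case $F$ is identically zero.*

*Proof.* Take $\pi_0$ uniform. For almost every $P$, all transition probabilities are positive, every $M_{st}(\pi_0)$ is nonzero, and the $p_i$ span at least two dimensions. Indeed, the last two properties require certain rational functions of $P$ to be nonzero. These functions are not identically zero, because the $p_i$ can be chosen as arbitrary small vectors while $P_{\pi_0}$ is held fixed. None of the three properties involves $d_0$, $R$ or $\gamma$.

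Suppose the test passes and some state is active. By (T1), all states are active, and they form one block. By (T3), every $E_i(\pi_0)$ is a multiple of $w(\pi_0)$. But $E_i=(1-\gamma)p_iNG$ by (13), so these vectors span at least two dimensions, a contradiction.

Hence no state is active, and $Q^{\pi_0}(s,a)=V^{\pi_0}(s)$ for all $s$ and $a$. This gives the displayed form with $\Phi=V^{\pi_0}$. Conversely, that form gives $V^\pi=\Phi$ and $q=0$ for every policy. ∎

These rewards are the potential-based shaping terms of Ng, Harada and Russell [7].

**Corollary 6.3 (continuing tasks).** *Under (W3), suppose every state is active. The test passes if and only if $P(s,a,\cdot)$ is independent of $a$ for every $s$.*

*Proof.* We have $M_i\mathbf 1=0$ because $w\mathbf 1=1$. We have $B_i\mathbf 1=0$ because $G\mathbf 1=\mathbf 1/(1-\gamma)$ and $p_i\mathbf 1=0$. If the test passes, summing (7) over $t$ therefore gives $\sum_tc_{st}w_t=0$.

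When all strict ancestors of the block of $s$ have label zero, this reads $c_s\sum_{t\succeq s}w_t=0$, so $c_s=0$. Induction from the roots shows that all labels vanish. Hence $E\equiv0$, and (14) gives $p_i=0$ for all $i$. Conversely, if every $p_i$ is zero, then $E\equiv0$ and $\Omega\equiv0$. ∎

Finally, we consider entropy regularization with weight $\tau>0$. Define $F^\tau$ by (2), with $q_i(\pi)$ computed from the reward $R(s,a)-\tau\ln\pi(s,a)$.

**Proposition 6.4 (arbitrary transitions).** *Let $\gamma\in(0,1)$ and $|\mathcal A|\ge3$, and suppose some $p_i\ne0$. Under each of (W1)–(W4):*

*(a) The rewards that pass the test form a proper linear subspace.*

*(b) For every reward function and every $\tau>0$, the update $F^\tau$ is nowhere a gradient under every full parameterization.*

*Proof.* See the appendix. ∎

## 7 Literature Review

### 7.1 Existence of an Objective

Thomas [14] identified the omitted discount in natural actor-critics and gave a conditional average-reward interpretation for continuing tasks. The closest work to ours is that of Nota and Thomas [9]. The use of Jacobian symmetry for this question is theirs, as is the distribution underlying $\mu$. Tang et al. [13] interpret (1) as a partial gradient of the undiscounted return, and Nota [8] expresses and bounds the missing part. We know of no earlier structural classification of the MDPs that admit an objective, or of the objectives that arise.

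### 7.2 Behavior of the Update

Laroche and Tachet des Combes [5] prove convergence of tabular updates under general state weights. Wang et al. [15] obtain exact asymptotic rates for tabular softmax policies under (W2) and (W3), along with approximate stationarity for general parameterizations. Zhang et al. [16] examine the empirical effects of the mismatch, and Che et al. [1] propose a correction. Weighting (W4) is that of Off-PAC [2], which Imani et al. [4] showed can converge to a poor policy when states are aliased. The convergence results are compatible with ours, since a field can converge without being a gradient.

### 7.3 Discussion

Several of our tools are classical. The derivatives in Lemma 4.2 are standard Markov chain perturbation formulas [11]. Step 1 of the main proof is an instance of Cartan's lemma [3]. Symmetry of cross derivatives also characterizes smooth potential games [6]. The new steps are the proof that the factors $c_{st}$ are constant, the forest structure, the reduction to one policy, and the formula for the objective.

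## 8 Conclusions

Whether the update has an objective on the space of policies is decided by a finite test at one policy (Section 4). When an objective exists, it is a sum of linear and logarithmic transformations of discounted returns (Section 5). Such cases are exceptional (Section 6).

Our results concern exact action values and updates without preconditioning. A particular restricted policy class may still admit an objective when the test fails. Classifying those classes remains open.

## Appendix

### Proof of Lemma 4.2

For $k\in\mathcal I_u$ we have $\partial_kP_\pi=e_up_k$. Differentiating the inverse $G$ and the Bellman equation gives

$$\partial_kG=Ge_uB_k,\qquad \partial_kV^\pi=Ge_uq_k. \tag{12}$$

Since $q_i$ equals $\gamma p_iV^\pi$ plus a constant, the last two identities in (3) follow. The first identity is the definition of $M$. We verify the second for each weighting.

**(W1).** From $\partial_kN=Ne_up_kN$ we obtain $M_i=p_iN$ and $\partial_kM_i=M_{iu}M_k$. We also record that

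$$E_i=p_i(N-\gamma G)=(1-\gamma)p_iNG. \tag{13}$$

**(W2).** Put $Y_i=p_iN$. The quotient rule gives $M_i=Y_i-(Y_i\mathbf 1)w$. Hence

$$\partial_kM_i=Y_{iu}\big(Y_k-(Y_k\mathbf 1)w\big)-(Y_i\mathbf 1)w_uM_k=M_{iu}M_k .$$

**(W3).** Differentiating $w(I-P_\pi)=0$ and $w\mathbf 1=1$ gives $M_i(I-P_\pi)=p_i$ and $M_i\mathbf 1=0$. By irreducibility, these equations determine $M_i$. Differentiating again shows that $y=\partial_kM_i-M_{iu}M_k$ satisfies $y(I-P_\pi)=0$ and $y\mathbf 1=0$, so $y=0$. We also record that

$$E_i(I-P_\pi)(I-\gamma P_\pi)=(1-\gamma)p_i. \tag{14}$$

**(W4).** Here $M=0$.

Equation (4) follows from (3) by the product rule, and (5) follows by subtraction. ∎

### Proof of Lemma 4.3

(a) If $q_t\not\equiv0$ and $B_{st}\not\equiv0$, then $q_s$ has a nonzero derivative by (3). Following the defining chain backward shows that $q_s\not\equiv0$ for every active $s$.

Now consider the entries of $q_s$ and $B_{st}$ for $s$ inactive and $t$ active. They vanish at $\pi_0$. Their derivatives have the form $B_{iu}q_k$ or $B_{iu}B_{kt}$. The first factor belongs to this family if $u$ is active, and the second does if $u$ is inactive. By the vanishing principle, the whole family is identically zero.

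(b) Under (T1), the same argument applies to the entries of $M_{st}$ for $s$ inactive and $t$ active. Thus, when $u$ is inactive and $t$ is active, every right side in (3) is zero. This proves the independence claim.

Finally, consider the entries of $M_{st}$ and $B_{ts}$ over active pairs with $s\not\preceq t$. They vanish at $\pi_0$. A derivative at an active state $u$ is a product of entries of $M_{su}$ and $M_{ut}$, or of $B_{tu}$ and $B_{us}$. By transitivity, $s\not\preceq u$ or $u\not\preceq t$, so one factor belongs to the family. The vanishing principle applies again. ∎

### Details for the Proof of Theorem 4.4

Suppose the test fails. Let $\hat F(z)$ be the update for the tabular softmax policy with logits $z$, and let $K(z)$ be its Jacobian. The log-linear update is $F(\theta)=\Psi^\top\hat F(\Psi\theta)$. Writing $\Psi_1,\Psi_2$ for the first two columns of $\Psi$, define

$$\chi(\Psi,\theta):=\frac{\partial F_2}{\partial\theta_1}-\frac{\partial F_1}{\partial\theta_2}=\Psi_2^\top\big(K(\Psi\theta)-K(\Psi\theta)^\top\big)\Psi_1 .$$

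This function is real analytic. Suppose it is identically zero. Taking $\theta=(1,0,\dots,0)$ and $\Psi_1=z$ gives $K(z)z=K(z)^\top z$ for all $z$. It follows that

$$\nabla_z\int_0^1z^\top\hat F(\lambda z)\,d\lambda=\int_0^1\big(\hat F(\lambda z)+\lambda K(\lambda z)z\big)\,d\lambda=\hat F(z).$$

This contradicts the result for full parameterizations.

Hence $\chi(\cdot,\theta^*)$ is a nonzero analytic function for some $\theta^*$, so it is nonzero at almost every $\Psi$. For each such $\Psi$, the analytic function $\chi(\Psi,\cdot)$ is nonzero on a dense set. Therefore $F$ is nowhere a gradient. ∎

### Proof of Proposition 5.2

We first note that at a fixed policy, every table $Q$ is the action-value function of some reward. It suffices to take

$$R(s,a)=Q(s,a)-\gamma\sum_{t,b}P(s,a,t)\,\pi_0(t,b)\,Q(t,b). \tag{15}$$

Let the forest have $n$ nodes, and write $s\preceq t$ when $s$ is $t$ or an ancestor of $t$. For each node, create a decision state $s$ and a relay state $s'$ that always moves to $s$. Start uniformly over the decision states.

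Put $\varepsilon=1/(4n)$. From $s$, move to $t$ with probability $\varepsilon\pm\xi_{st}/2$ and to $t'$ with probability $\varepsilon\pm\eta_{st}/2$, and otherwise terminate. Action $a_0$ uses the minus signs and the other action uses the plus signs. For uniform $\pi_0$, neither $P_{\pi_0}$ nor $w(\pi_0)$ depends on $\xi$ or $\eta$.

On the decision states, $(I-zP_{\pi_0})^{-1}$ restricts to the invertible matrix $Z_z=(I-\varepsilon(z+z^2)\mathbf 1\mathbf 1^\top)^{-1}$ for $z\in\{\gamma,1\}$. On these states we therefore have

$$M(\pi_0)=(\xi+\eta)Z_1,\qquad B(\pi_0)=\gamma(\xi+\gamma\eta)Z_\gamma .$$

Since $0<\gamma<1$, the map from $(\xi,\eta)$ to this pair of matrices is a linear bijection. Choose

$$M_{st}=c_s\delta w_t\quad(s\preceq t),\qquad B_{ts}=-c_s\delta w_s\quad(s\preceq t,\ s\ne t),$$

with all other entries zero. For small $\delta>0$ the transition probabilities are valid.

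By (15), choose rewards so that $q(\pi_0)$ equals $\delta$ at decision states and zero at relay states. The relay states have $p_i=0$, so they are inactive and (T1) holds. The decision states are active and have the prescribed order, so (T2) holds. Substitution verifies (T3) with the prescribed labels. ∎

### Proof of Proposition 6.4

(a) We first check that $E_i(\pi_0)=0$ implies $p_i=0$. Under (W1) and (W3), this follows from (13) and (14). Under (W4), it follows from $E_i=-\gamma p_iG$. Under (W2), $E_i=0$ gives $(1-\gamma)p_iGN=(p_iN\mathbf 1)w$, so $p_iG=\lambda d_0$ for some $\lambda$. Then $\gamma\lambda=B_i\mathbf 1=M_i\mathbf 1=0$, and again $p_i=0$.

Thus $E_{it}(\pi_0)\ne0$ for some $i$ and $t$. Since $|\mathcal A|\geq3$, there is a $j\in\mathcal I_t$ with $j\ne i$. By (15), some reward has $q_j=1$ and $q_i=0$ at $\pi_0$. For this reward, (5) gives $\Omega_{ij}(\pi_0)\ne0$. As $\Omega$ is linear in $R$, the condition $\Omega\equiv0$ defines a proper linear subspace.

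(b) Put $r^\tau(s)=\sum_a\pi(s,a)(R(s,a)-\tau\ln\pi(s,a))$ and $V^\tau=Gr^\tau$. Then $q_i^\tau=\partial_ir^\tau(s)+\gamma p_iV^\tau$ and $\partial_kV^\tau=Ge_uq_k^\tau$. Hence

$$\partial_kq_i^\tau=B_{iu}q_k^\tau+\partial_k\partial_ir^\tau(s).$$

The last term is zero unless $u=s$, and is then symmetric in $i$ and $k$. So (5) holds with $q^\tau$ in place of $q$. Let $\Omega^{s,a}$ be the matrix (5) for the reward that equals one at $(s,a)$ and zero elsewhere. By linearity, the regularized matrix is

$$\Omega^\tau=\sum_{s,a}\big(R(s,a)-\tau\ln\pi(s,a)\big)\,\Omega^{s,a}.$$

Suppose $F^\tau$ is a gradient on a nonempty open set. As in Theorem 4.4, $\Omega^\tau$ vanishes on a nonempty open subset of $\Pi$. Being analytic, it vanishes throughout $\Pi$.

Through any point of $\Pi$, choose a line on which the affine functions $\pi(s,a)$ are nonconstant and have pairwise distinct zeros. This excludes only finitely many hyperplanes of directions. Continue the identity $\Omega^\tau=0$ analytically in the complex line parameter, along a loop that winds once around one of these zeros and around no other. The rational coefficients return to their values, and exactly one logarithm changes, by a nonzero constant. Its coefficient $\Omega^{s,a}$ must therefore vanish on the line.

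Thus every $\Omega^{s,a}\equiv0$. Every reward then passes the test, contradicting (a). ∎

## References

[1] F. Che, G. Vasan, and A. R. Mahmood. Correcting discount-factor mismatch in on-policy policy gradient methods. *ICML*, 2023.

[2] T. Degris, M. White, and R. S. Sutton. Off-policy actor-critic. *ICML*, 2012.

[3] T. A. Ivey and J. M. Landsberg. *Cartan for Beginners*. AMS, 2003.

[4] E. Imani, E. Graves, and M. White. An off-policy policy gradient theorem using emphatic weightings. *NeurIPS*, 2018.

[5] R. Laroche and R. Tachet des Combes. Dr Jekyll & Mr Hyde: The strange case of off-policy policy updates. *NeurIPS*, 2021.

[6] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior* 14, 1996.

[7] A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

[8] C. Nota. On the convergence of discounted policy gradient methods. arXiv:2212.14066.

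[9] C. Nota and P. S. Thomas. Is the policy gradient a gradient? *AAMAS*, 2020. arXiv:1906.07073, revised October 2026.

[10] W. Rudin. *Principles of Mathematical Analysis*, third edition. McGraw-Hill, 1976.

[11] P. J. Schweitzer. Perturbation theory and finite Markov chains. *Journal of Applied Probability* 5, 1968.

[12] R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NIPS 12*, 2000.

[13] Y. Tang, M. Rowland, R. Munos, and M. Valko. Taylor expansions of discount factors. *ICML*, 2021. arXiv:2106.06170.

[14] P. S. Thomas. Bias in natural actor-critic algorithms. *ICML*, 2014.

[15] W. Wang, X. Zhou, J. He, and X. Duan. Analysis of on-policy policy gradient methods under distribution mismatch. arXiv:2503.22244.

[16] S. Zhang, R. Laroche, H. van Seijen, S. Whiteson, and R. Tachet des Combes. A deeper look at discounting mismatch in actor-critic algorithms. *AAMAS*, 2022. arXiv:2010.01069.
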